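# Accelerated Error Feedback at High Confidence under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

EC-NAG accelerates distributed smooth convex optimization with one $\delta$-contractive uplink message per worker and round. Its guarantee holds in expectation, and it needs finite variance and an uncompressed first message. We prove a guarantee that holds with probability $1-\alpha$, needs only a noise moment of order $p\in(1,2]$, and compresses every message. It also improves the dependence on $\delta$ and admits linear speedup in the number $n$ of workers. Known accelerated bounds for heavy-tailed noise multiply the $\varepsilon^{-1/2}$ term by $\log(1/\alpha)$, even on one machine without compression. We remove this factor, for failure probabilities almost exponentially small in $\varepsilon^{-1/2}$. The method runs short blocks of error feedback, checks each block at a single point, and nests these checks. Over this range of high confidence, a lower bound matches our rate up to a constant when either the deterministic or the stochastic term clearly dominates, and up to $\log(2n)$ in between.

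## 1 Introduction

Suppose $n$ workers and a server wish to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ can sample gradients of $f_i$. To save bandwidth, uplink messages pass through a biased, $\delta$-contractive compressor. Error feedback (Seide et al., 2014) and gradient-difference compression (Richtárik et al., 2021) are the standard ways to retain convergence.

Let $f$ be convex and $L$-smooth, let $D$ bound the initial distance to a minimizer, and let the gradient noise have $p$-th moment at most $\sigma^p$. The natural scales for reaching accuracy $\varepsilon$ are

$$K=\sqrt{\frac{LD^2}{\varepsilon}},\qquad S=\frac1n\Big(\frac{\sigma D}{\varepsilon}\Big)^{q},\qquad q=\frac p{p-1}.$$

In this introduction the local and global smoothness constants are taken to be equal.

Accelerated methods with contractive compression have been analyzed in expectation and for $p=2$. He et al. (2023) prove a lower bound of $\Omega(K/\delta+S)$ rounds. Their method NEOLITHIC attains it up to logarithmic factors, which include $\log(1/\varepsilon)$ on the first term. ADEF (Gao et al., 2026) needs $\mathcal O(K/\delta^2+K\sqrt{nS}/\delta^2+S)$ iterations with two messages each. Markov's inequality turns such results into bounds that are polynomial in $1/\alpha$.

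A separate line of work obtains logarithmic dependence on $1/\alpha$ under heavy tails, without compression. It includes clipped accelerated methods for $p=2$ (Gorbunov et al., 2020), for $p\le2$ (Sadiev et al., 2023) and for distributed problems (Gorbunov et al., 2024), as well as proximal boosting for strongly convex problems (Davis et al., 2021). The sharpest single-machine bound we know is $\mathcal O((K+S)\log(1/\alpha))$, due to Nguyen et al. (2023). In all these results the confidence multiplies the accelerated term. That term dominates when workers are plentiful.

Our starting point is EC-NAG (Anonymous, 2027). Its main theorem gives expected error $\varepsilon$ after $\mathcal O(K/\delta^2+nS/\delta^4)$ rounds with a single message each, assuming $p=2$ and exact initialization.

We weaken these hypotheses, strengthen the conclusion and improve the rate. For every $p\in(1,2]$, success probability $1-\alpha$ is reached in

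$$\mathcal O\Big(\frac{K\log(2n)}{\delta}+S\log\frac1\alpha\Big)$$

rounds, whenever $\log(1/\alpha)$ lies between a small power of a logarithm and nearly $K$. The factor $\log(2n)$ disappears when the noise is small. To our knowledge, the absence of $\log(1/\alpha)$ from the first term is new even for $n=1$, $\delta=1$ and $p=2$.

Section 2 describes the method. Section 3 states the convergence theorem, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the appendices.

## 2 Proposed Checked Error Feedback for NAG

Making one gradient reliable at level $\alpha$ takes about $\log(1/\alpha)$ samples and $\log(1/\alpha)/\delta$ messages. We cannot afford this at each of $K$ steps. However, a long proximal step can be checked using the gradient at its endpoint alone, regardless of how it was computed. We therefore compute such steps cheaply and unreliably, check them reliably, and repeat those that fail. Nesting this construction reduces the work lost to failures.

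The outer scheme is the accelerated proximal extragradient method of Monteiro & Svaiter (2013), used as a wrapper in the manner of Lin et al. (2015). Proposals are computed by recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). Checking and retrying is a classical idea in noisy computation (Schulman, 1992; Feige et al., 1994). Our contribution is a nesting that loses only a constant factor in both the accelerated and the statistical term.

**Primitives.** The constants $\ell$ and $G$ used below are defined in Section 3.

*Repeated compression* (Huang et al., 2022). To send $\mathcal C^{[R]}(u)$, a worker spends $R$ rounds, each time compressing the part of $u$ not yet delivered. The server adds the messages, and

$$\mathbb E\|\mathcal C^{[R]}(u)-u\|^2\le(1-\delta)^R\|u\|^2.\tag{2}$$

Fix an integer $R\ge1$ with $\rho:=(1-\delta)^R\le1/400$. Put $\tilde L=L+\rho\ell$ and $G(y)=G+\ell\|y-x_0\|$.

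*Median selection* (Nemirovski & Yudin, 1983). Given a list of points, $\operatorname{med}$ returns the member around which the smallest ball contains more than half of the list.

*Subproblems.* Up to additive constants, all our objectives have the form $F=f+\frac\mu2\|\cdot-c\|^2$. Either $\mu>0$, or $\mu=0$ and $c=x_0$. Let $x_F$ be the minimizer, with $x_f=x^*$, and let $F^*=F(x_F)$. Let $\Pi_F$ be the projection onto the ball of radius $\|c-x_0\|+2D$ around $x_0$. This ball contains $x_F$, because proximal maps of $f$ are nonexpansive and fix $x^*$.

Each solver receives $F$, a starting point $x$, a total weight $A>0$ and a noise tolerance $s>0$. It chooses a number of steps $N$ and uses

$$\eta=A/N^2,\qquad a_t=\eta t,\qquad A_t=\eta t(t+1)/2.\tag{3}$$

**The innermost solver.** Algorithm 1 uses the weighted telescoping feedback of EC-NAG at unit gain, applied to $\mathcal C^{[R]}$.

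> **Algorithm 1: $\mathrm{Solve}_0(F,x,A,s)$**
>
> Set $N=\lceil120\sqrt{(\tilde L+\mu)A}\rceil$ and $B=\max\{1,\lceil(\frac1n+\rho)(\sigma/s)^q/N\rceil\}$.
>
> Set $R_1=R\lceil\log(e+G(x)/s)\rceil$ and $R_t=R$ for $t\ge2$.
>
> Initialize $y_0=v'_0=x$ and $\hat g_0=h_0^i=E_0^i=0$. For $t=1,\dots,N$:
>
> 1. The server broadcasts $y_t=\big(A_{t-1}y_{t-1}+a_t(v'_{t-1}-a_t\hat g_{t-1})\big)/A_t$.
> 2. Worker $i$ averages $B$ samples at $y_t$ into $g_t^i$ and forms $u_t^i=g_t^i-h_{t-1}^i-E_{t-1}^i/a_t$.
> 3. It sends $\hat u_t^i=\mathcal C^{[R_t]}(u_t^i)$, and sets $h_t^i=h_{t-1}^i+\hat u_t^i$ and $E_t^i=a_t(\hat u_t^i-u_t^i)$.
> 4. The server sets $\hat g_t=\frac1n\sum_ih_t^i+\mu(y_t-c)$ and $v'_t=v'_{t-1}-a_t\hat g_t$.
>
> Return $y_N$.

**The levels.** Fix $\omega\in(0,1]$ and define

$$\mathcal L=\log\Big(3n+\frac{\ell D^2+(G+\sigma)D}{\varepsilon}\Big),\qquad\Lambda=\log\frac1\alpha+\mathcal L^{\omega}.\tag{4}$$

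Let $k=\lceil4/\omega\rceil$, and let $J$ be the least integer with $J\ge J_0$ and $J^{k^2}\ge\Lambda$. Put

$$U=J^k,\quad\Lambda_j=U^j,\quad H_0=U+\mathcal L,\quad M_j=J^2H_{j-1},\quad H_j=UM_j.\tag{5}$$

Since $\mathcal L\le J^{k^2/\omega}$, the number $H_k$ is at most polynomial in $J$. We fix $J_0=J_0(\omega)\ge2$ so that $H_k\le2^{J-2}$. Level $j$ will have confidence exponent $\Lambda_j$ and blocks of about $M_j$ steps.

**Reliable gradients.** Within a level-$j$ call with $j\ge1$, set

$$B=\Big\lceil\frac{(\sigma/s)^q\Lambda_j}{nN}+16\Lambda_j+2\log(80nN)\Big\rceil,\qquad\theta=\frac{snBN}{\Lambda_j}.\tag{6}$$

The estimate $\mathrm{Est}(y)$ of $\nabla F(y)$ truncates samples around a reference vector, as in Nazin et al. (2019). Each worker draws $B$ samples at $y$ and takes their $\operatorname{med}$ as its reference. It then draws $B$ more, replaces by the reference every sample farther than $4\theta$ from it, and averages this second batch. It sends the average by $\mathcal C^{[R']}$, where

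$$R'=R\Big\lceil\Lambda_j+\log(80N)+\log\Big(e+\frac{G(y)+7\theta}{s}\Big)\Big\rceil.\tag{7}$$

The server averages over workers and adds $\mu(y-c)$.

> **Algorithm 2: $\mathrm{Solve}_j(F,x,A,s)$, for $1\le j\le k$**
>
> Set $N=\big\lceil\max\{U,\sqrt{(\tilde L+\mu)A}/M_j\}\big\rceil$ and $\tau=s\sqrt N$. Initialize $y_0=v_0=x$ and $t=1$.
>
> While $t\le N$, and for at most $3N$ attempts:
>
> 1. Set $z_0=(A_{t-1}y_{t-1}+a_tv_{t-1})/A_t$, $\lambda=a_t^2/A_t$ and $F_0=F$.
> 2. *Propose.* For $m=1,\dots,J$, set $\mu_m=4^{m-1}/\lambda$ and $F_m=F_{m-1}+\frac{\mu_m}2\|\cdot-z_{m-1}\|^2$. Run $2m+10$ independent copies of $\mathrm{Solve}_{j-1}(F_m,z_{m-1},\kappa_j/\mu_m,\tau/J)$. Apply $\operatorname{med}$ and then $\Pi_{F_m}$ to their outputs to obtain $z_m$.
> 3. *Check.* With $w=(z_J-z_0)/\lambda$, accept if $\|\mathrm{Est}(z_J)+w\|\le\frac12\|w\|+\kappa_j\tau$.
> 4. *Advance.* On acceptance, set $y_t=z_J$ and $v_t=\Pi_F(v_{t-1}-a_t\mathrm{Est}(y_t))$, using a fresh estimate. Then increase $t$ by one.
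>
> Return $y_{t-1}$.

Here $\kappa_j=2\cdot102^2C_{j-1}$. The constants $C_j\ge1$ come from Proposition 3 and depend only on $p$ and $j$.

## 3 Theoretical Convergence Results

In one *round*, the server broadcasts, and each worker makes at most one oracle call and sends one compressed vector, possibly zero. The uplink carries nothing else. We assume the following.

**(A1)** *Objective.* The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. The number $G$ satisfies $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le G^2$.

**(A2)** *Average smoothness.* With $\beta_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\ell\,\beta_f(x,y)\quad\text{for all }x,y.$$

This makes $f$ $\ell$-smooth, so we take $L\le\ell$. It also gives $\frac1n\sum_i\|\nabla f_i(y)\|^2\le G(y)^2$. The $f_i$ need not be convex.

**(A3)** *Noise.* Oracle calls use independent randomness, are unbiased, and satisfy $\mathbb E\|g_i(x)-\nabla f_i(x)\|^p\le\sigma^p$ for some $p\in(1,2]$.

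**(A4)** *Compressor.* We have $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$ for all $u$. Compressor randomness is fresh in each round and independent of the oracles. It may be shared between workers.

For $p=2$ these cover the assumptions of EC-NAG, with any mini-batch size absorbed into $\sigma$.

**Theorem 1 (Round complexity).** *Assume (A1)–(A4). Let $\varepsilon>0$, $\alpha\in(0,1)$ and $\omega\in(0,1]$. Let $\hat x_j$ be the output of $\mathrm{Solve}_j\big(f,x_0,2C_jD^2/\varepsilon,\varepsilon/(2C_jD)\big)$.*

*(a) With probability at least $1-\alpha$, we have $f(\hat x_k)-f^*\le\varepsilon$. The number of rounds is always at most*

$$C_{p,\omega}\left[RD\sqrt{\frac{L+\rho\ell}{\varepsilon}}+\Big(\frac{\sigma D}{\varepsilon}\Big)^{q}\Big(\frac\Lambda n+\rho\Lambda^{\omega}\Big)+R\,\mathcal L\,\Lambda^{1+\omega}\right].\tag{8}$$

*(b) We have $\big(\mathbb E[(f(\hat x_0)-f^*)^{p/2}]\big)^{2/p}\le\varepsilon$, and the number of rounds obeys (8) with $\Lambda$ replaced by $1$.*

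Part (a) is the main result. Part (b) is its base case, and it allows a direct comparison in expectation. At its best gain, the EC-NAG theorem requires

$$\mathcal O\left(\frac{D}{\delta\sqrt\varepsilon}\sqrt{L+\frac{(1-\delta)\ell}{\delta^2}}+\frac{\sigma^2D^2}{\varepsilon^2}\Big(\frac1n+\frac{1-\delta}{\delta^4}\Big)\right)$$

rounds. Take $R=\lceil6/\delta\rceil$, so that $\rho\le\min\{1-\delta,1/400\}$. Then Theorem 1 removes both inner denominators $\delta^2$ and $\delta^4$. In part (b), an additive $\mathcal L/\delta$ replaces the uncompressed first message.

For part (a), consider the confidence range

$$\mathcal L^\omega\le\log(1/\alpha)\le(K/\mathcal L)^{1/(1+\omega)}.\tag{9}$$

For a fixed problem and small $\varepsilon$, this range contains every polynomially small $\alpha$. With a suitable $\omega$, it also contains $\alpha=\exp(-K^{b})$ for any fixed $b\in(0,1)$. Within (9), the last term of (8) is absorbed by the first. Choosing $R=\lceil\delta^{-1}\log(400n\ell/L)\rceil$ gives

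$$T=\mathcal O\Big(\frac K\delta\log\frac{2n\ell}{L}+S\log\frac1\alpha\Big).\tag{10}$$

Without compression we may take $R=1$ and $\rho=0$, which gives

$$T=\mathcal O\big(K+S\log(1/\alpha)\big).\tag{11}$$

For example, let $n=1$, $S\le K^{0.1}$ and $\log(1/\alpha)=K^{0.9}$. The bound of Nguyen et al. (2023) is then of order $K^{1.9}$, whereas (11) is of order $K$.

## 4 Lower Bound and Discussion

A method started at $x_0=0$ is *zero-respecting* if each party uses a coordinate only after seeing it nonzero in a gradient or in a received message.

**Theorem 2.** *Let $n\ge2$, $\delta\le1/2$, $\alpha\le1/4$, $\ell=L$, $G=LD$ and $\varepsilon\le LD^2/50$. Suppose a zero-respecting $T$-round method reaches accuracy $\varepsilon$ with probability at least $1-\alpha$ on all instances of (A1)–(A4), in every dimension. Then*

$$T\ge c_p\Big(\frac{K+\log(1/\alpha)}{\delta}+S\log\frac1\alpha\Big).\tag{12}$$

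*The two terms containing $\alpha$ are necessary for arbitrary methods.*

The proof adapts the chain construction of He et al. (2023) and uses standard two-point tests.

For $\ell=L$ and $\alpha$ in the range (9), the bound (10) is thus optimal up to $\log(2n)$. It is optimal up to a constant when $S\log(1/\alpha)\ge K\log(2n)/\delta$. The choice $R=\lceil6/\delta\rceil$ is optimal up to a constant when $n$ is bounded or when $nS\Lambda^\omega\le K/\delta$. The latter case includes exact gradients with a randomized compressor.

The upper end of (9) is also nearly sharp. By (12), the cost cannot remain $\mathcal O(K/\delta)$ once $\log(1/\alpha)\gg K$, even if $\sigma=0$.

## 5 Conclusion and Future Directions

Checking proximal steps separates the cost of confidence from the cost of acceleration. This holds under biased compression, heterogeneous data and infinite variance, with one compressed vector per worker and round.

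Some gaps remain. We do not know whether the purely additive rate (12) is attainable for all $\alpha$. Our bound also loses $\log(2n)$ when its two main terms are comparable. The method needs the problem constants, and its numerical constants are large and grow as $\omega\to0$. We make no claim about practical performance.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Anonymous. Error feedback for accelerated distributed optimization with single compressed uplink. ICLR submission, 2027.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
- D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.
- D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.
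- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- Y. Gao, A. Rodomanov, J. Rack and S. Stich. Accelerated distributed optimization with compression and error feedback. AISTATS, 2026.
- E. Gorbunov, M. Danilova and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS, 2020.
- E. Gorbunov et al. High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. ICML, 2024.
- Y. He, X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- F. Hübler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. AISTATS, 2025.
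- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend. ICML, 2023.
- G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv, 2023.
- H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- A. Nazin, A. Nemirovsky, A. Tsybakov and A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. Autom. Remote Control, 2019.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- T. D. Nguyen, T. H. Nguyen, A. Ene and H. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. NeurIPS, 2023.
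- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- P. Richtárik, I. Sokolov and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. ICML, 2023.
- L. Schulman. Communication on noisy channels: a coding theorem for computation. FOCS, 1992.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

## A Probabilistic Tools

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes constants that depend only on $p$ and the number of levels.

**(T1)** Martingale differences $X_t$ in $\mathbb R^d$ satisfy $\mathbb E\|\sum_tX_t\|^p\le2\sum_t\mathbb E\|X_t\|^p$ (von Bahr & Esseen, 1965; see Hübler et al., 2025, for vectors).

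**(T2)** If $X_t\ge0$ is adapted to $(\mathcal F_t)$, then $\mathbb E(\sum_tX_t)^{p/2}\le2\,\mathbb E(\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}])^{p/2}$. This is the concave-function inequality of Burkholder (1973, Theorem 20.1).

**(T3)** Suppose martingale differences in a Hilbert space have norm at most $b$, and their conditional second moments sum to at most $V$. Then the probability that some partial sum has norm at least $r$ is at most $2\exp(-r^2/(2V+2br/3))$ (Pinelis, 1994).

**(T4)** If more than half of a list lies within $r$ of a point, then its $\operatorname{med}$ lies within $3r$ of that point. Indeed, the selected ball has radius at most $2r$ and contains one of those members. If $m$ independent trials each fail with probability at most $\pi$, a union bound shows that at least half fail with probability at most $(4\pi)^{m/2}$.

## B Convergence Analysis

Fix a call with input $(F,x,A,s)$ and put $\Delta=\|x-x_F\|$. The schedule (3) satisfies $a_t\le A/N$, $A/2\le A_N\le A$ and $a_t^2\le2\eta A_t$. For $t\ge2$ it also satisfies $a_t\le2a_{t-1}$ and $a_t^2\le4\eta A_{t-1}$.

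### B.1 Analysis of a General Inexact Scheme

Both algorithms will be written in the form

$$A_ty_t=A_{t-1}y_{t-1}+a_t(v_{t-1}+a_tw_t),\qquad v_t=\Pi\big(v_{t-1}-a_t(\nabla F(y_t)+\xi_t)\big),\tag{13}$$

where $v_0=x$ and $\Pi$ is either $\Pi_F$ or the identity. Define

$$r_t=\nabla F(y_t)+w_t,\quad\hat v_t=v_{t-1}-a_t\nabla F(y_t),\quad W_t=\max_{t'\le t}\|\hat v_{t'}-x_F\|,\quad\nu_t=\frac{x_F-\hat v_t}{W_t},$$

with $\nu_t=0$ if $W_t=0$. Then $\|\nu_t\|\le1$, and $\nu_t$ is determined before $\xi_t$ is drawn. This normalization follows Ivgi et al. (2023). Put

$$P=\sum_{t\le N}a_t^2\big(\|r_t\|^2-\|w_t\|^2\big)_+,\qquad Q^2=\sum_{t\le N}a_t^2\|\xi_t\|^2,$$

$$Z=\max_{t\le N}\Big|\sum_{t'\le t}a_{t'}\langle\xi_{t'},\nu_{t'}\rangle\Big|,\qquad\mathcal B=\sum_{t\le N}A_{t-1}\beta_F(y_t,y_{t-1}).$$

**Lemma 1 (Pathwise bound).** *Every sequence satisfying (13) obeys*

$$A_N(F(y_N)-F^*)+\mathcal B\le\Delta^2+P+Q^2+8Z^2.$$

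*Proof.* **Step 1: One iteration.** Let $\phi_t=A_t(F(y_t)-F^*)$ and $b_t=A_{t-1}\beta_F(y_t,y_{t-1})$. Convexity and (13) give

$$\phi_t-\phi_{t-1}+b_t\le\langle\nabla F(y_t),A_ty_t-A_{t-1}y_{t-1}-a_tx_F\rangle=a_t\langle\nabla F(y_t),v_{t-1}+a_tw_t-x_F\rangle.$$

Expanding $\|\hat v_t-x_F\|^2$, we obtain

$$2\phi_t+2b_t+\|\hat v_t-x_F\|^2\le2\phi_{t-1}+\|v_{t-1}-x_F\|^2+a_t^2(\|r_t\|^2-\|w_t\|^2).$$

Since $\Pi$ does not increase the distance to $x_F$,

$$\|v_t-x_F\|^2\le\|\hat v_t-x_F\|^2+2W_ta_t\langle\xi_t,\nu_t\rangle+a_t^2\|\xi_t\|^2.$$

**Step 2: Summation.** The sequence $W_t$ is nondecreasing. Summation by parts therefore bounds each partial sum of $W_ta_t\langle\xi_t,\nu_t\rangle$ by $2W_NZ$. With $Y=\Delta^2+P+Q^2$, every $t\le N$ satisfies

$$2\phi_t+2\sum_{t'\le t}b_{t'}+\|\hat v_t-x_F\|^2\le Y+4W_NZ\le Y+\tfrac12W_N^2+8Z^2.$$

Maximizing over $t$ gives $W_N^2\le2Y+16Z^2$. Substitute this into the case $t=N$. ∎

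### B.2 Analysis of the Innermost Solver

**Lemma 2.** *Algorithm 1 satisfies $\big(\mathbb E[(F(y_N)-F^*)^{p/2}]\big)^{2/p}\le C(\Delta^2/A+As^2)$.*

*Proof.* As in Gao et al. (2026) and Anonymous (2027), the Bregman sum will absorb the compression errors. For random sequences, use the norm $[\![X]\!]=\|(\sum_t\|X_t\|^2)^{1/2}\|_p$. All norms below are finite, by induction on $t$ and the Lipschitz continuity of the gradients.

Let $\xi_t^i=g_t^i-\nabla f_i(y_t)$. Write $\xi_t$ and $E_t$ for the averages over workers, and put $X=\|(A_N(F(y_N)-F^*)+\mathcal B)^{1/2}\|_p$.

**Step 1: Noise.** Subadditivity of $z\mapsto z^{p/2}$, (T1) and the choice of $B$ give

$$[\![a\xi]\!]^p\le\sum_ta_t^p\,\mathbb E\|\xi_t\|^p\le2A^p\sigma^p(nBN)^{1-p}\le2(As)^p,$$

$$\rho^{p/2}[\![a\xi^i]\!]^p\le2\rho^{p/2}A^p\sigma^p(BN)^{1-p}\le2(As)^p.$$

The last inequality uses $BN\ge\rho(\sigma/s)^q$ and $p\le2$. By (T1) and Doob's inequality, $\|Q\|_p+\|Z\|_p\le CAs$.

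**Step 2: Compression errors.** The worker updates imply

$$h_t^i=g_t^i+(E_t^i-E_{t-1}^i)/a_t.\tag{14}$$

Hence, for $t\ge2$,

$$a_t\|u_t^i\|\le a_t\|g_t^i-g_{t-1}^i\|+3\|E_{t-1}^i\|+2\|E_{t-2}^i\|.$$

Given the history up to the formation of $u_t^i$, the conditional mean of $\|E_t^i\|^2$ is at most $\rho a_t^2\|u_t^i\|^2$. Let $V_i^2=\sum_{t\ge2}a_t^2\|\nabla f_i(y_t)-\nabla f_i(y_{t-1})\|^2$. Then (T2) yields

$$[\![E^i]\!]\le\|E_1^i\|_p+2\sqrt\rho\,\big(\|V_i\|_p+3[\![a\xi^i]\!]+5[\![E^i]\!]\big).$$

Since $10\sqrt\rho\le1/2$, the last term can be moved to the left.

The choice of $R_1$ gives $(1-\delta)^{R_1/2}G(x)\le s$ and $(1-\delta)^{R_1}\le\rho$. With Step 1, this implies $\frac1n\sum_i\|E_1^i\|_p\le CAs$.

By (A2) and $\beta_f\le\beta_F$, we have $\frac1n\sum_iV_i^2\le8\eta\ell\mathcal B$. Because $p\le2$, Jensen's inequality gives $\frac1n\sum_i\|V_i\|_p\le\sqrt{8\eta\ell}\,X$. Averaging over workers,

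$$[\![E]\!]\le CAs+4\sqrt{8\eta\rho\ell}\,X.\tag{15}$$

**Step 3: Absorption.** By (14), the sequence $v_t=v'_t+E_t$ satisfies (13) with $\Pi$ the identity and $a_tw_t=-E_{t-1}-a_t\hat g_{t-1}$. Thus $a_1\|r_1\|=\eta\|\nabla F(x)\|\le\Delta$, and for $t\ge2$,

$$a_tr_t=a_t\big(\nabla F(y_t)-\nabla F(y_{t-1})\big)-a_t\xi_{t-1}-E_{t-1}-\frac{a_t}{a_{t-1}}(E_{t-1}-E_{t-2}).$$

Smoothness and convexity give $\|\nabla F(y_t)-\nabla F(y_{t-1})\|^2\le2(L+\mu)\beta_F(y_t,y_{t-1})$. Together with (15), this yields

$$\|\sqrt P\|_p\le[\![ar]\!]\le\Delta+CAs+21\sqrt{8\eta(\tilde L+\mu)}\,X\le\Delta+CAs+X/2,$$

where we used $\eta(\tilde L+\mu)\le120^{-2}$. Lemma 1 now gives $X\le C(\Delta+As)$. Square this and divide by $A_N\ge A/2$. ∎

### B.3 Analysis of the Checked Solvers

**Proposition 3.** *For $0\le j\le k$ and every input, the output $y$ of $\mathrm{Solve}_j$ satisfies*

$$\mathbb P\big(F(y)-F^*>C_j(\Delta^2/A+As^2)\big)\le\tfrac14e^{-\Lambda_j}.$$

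*Proof.* For $j=0$ we have $\Lambda_0=1$, and the claim follows from Lemma 2 and Markov's inequality. We take $C_0$ at least as large as the constant of that lemma. Now let $j\ge1$ and assume the claim for $j-1$.

**Step 1: Few proposals fail.** Fix an attempt. Let $e_m=\|z_m-x_{F_m}\|$ and $\Delta_m=\|z_{m-1}-x_{F_m}\|$. The function $F_m$ is $\mu_m$-strongly convex. So, given the past, each copy at stage $m$ ends within

$$\sqrt{2C_{j-1}/\kappa_j}\,\Delta_m+\sqrt{2C_{j-1}\kappa_j}\,\frac{\tau}{J\mu_m}=\frac1{102}\Big(\Delta_m+\frac{\kappa_j\tau}{J\mu_m}\Big)$$

of $x_{F_m}$, except with probability $e^{-\Lambda_{j-1}}/4$. Projection by $\Pi_{F_m}$ cannot increase the distance to $x_{F_m}$. By (T4), the inequality

$$e_m\le\frac1{34}\Big(\Delta_m+\frac{\kappa_j\tau}{J\mu_m}\Big)\tag{16}$$

therefore fails with conditional probability at most $e^{-(m+5)\Lambda_{j-1}}$.

Call the attempt *good* if (16) holds for all $m$. Summing over $m$, an attempt is bad with conditional probability at most $e^{-\Lambda_{j-1}}/90$. There are at most $3N$ attempts, and $N\ge U\ge2$. The probability that $N$ or more are bad is thus at most

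$$8^N\big(e^{-\Lambda_{j-1}}/90\big)^N\le e^{-\Lambda_j}/20.$$

**Step 2: Good proposals have small residuals.** Let $r=\nabla F(z_J)+w=\nabla F_1(z_J)$. We show that a good attempt satisfies

$$\|r\|\le\tfrac12\|w\|+\tfrac12\kappa_j\tau.\tag{17}$$

The inequalities $F_{m+1}(x_{F_{m+1}})\le F_{m+1}(x_{F_m})$ and $F_m(x_{F_{m+1}})\ge F_m(x_{F_m})$ imply $\Delta_{m+1}\le e_m$. Put $\Sigma=\sum_m\mu_me_m$. Multiplying (16) by $\mu_m$ and summing gives $34\Sigma\le\mu_1\Delta_1+4\Sigma+\kappa_j\tau$. Hence

$$30\Sigma\le\mu_1\Delta_1+\kappa_j\tau.$$

Next, $\lambda(L+\mu)\le2M_j^2\le4^{J-1}$, so $F_J$ is $3\mu_J$-smooth. Moreover,

$$r=\nabla F_J(z_J)-\sum_{m=2}^J\mu_m(z_J-z_{m-1}),$$

and $\|z_m-z_{m-1}\|\le e_m+e_{m-1}$ for $m\ge2$. Since $\sum_{m'\le m}\mu_{m'}\le\frac43\mu_m$,

$$\|r\|\le3\mu_Je_J+\frac43\sum_{m=2}^J\mu_m(e_m+e_{m-1})\le10\Sigma.$$

Finally, strong convexity of $F_1$ gives

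$$\mu_1\Delta_1\le\mu_1\|z_0-z_J\|+\mu_1\|z_J-x_{F_1}\|\le\|w\|+\|r\|.$$

Combining these bounds yields $3\|r\|\le\|w\|+\|r\|+\kappa_j\tau$, which is (17).

**Step 3: Individual estimates.** The call itself makes at most $4N$ estimates. By (6),

$$\sigma^p\le s\theta^{p-1}.\tag{18}$$

A sample therefore has noise larger than $\theta$ with probability at most $s/\theta\le1/16$. Call a reference *good* if it lies within $3\theta$ of $\nabla f_i(y)$. By (T4), all references are good except with probability $4Nn2^{-B}\le e^{-\Lambda_j}/20$.

Condition on a good reference. Let $g$ be a second-batch sample, $\zeta=g-\nabla f_i(y)$ its noise, and $\tilde g$ its truncated version. If $\|\zeta\|\le\theta$, then $\tilde g=g$. Otherwise $\|\tilde g-\nabla f_i(y)\|\le7\theta$ and $\|\tilde g-g\|\le4\|\zeta\|$. By (18),

$$\|\tilde g-\nabla f_i(y)\|\le7\theta,\qquad\mathbb E\|\tilde g-\nabla f_i(y)\|^2\le49s\theta,\qquad\|\mathbb E\tilde g-\nabla f_i(y)\|\le4s.$$

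With good references, the vectors to be transmitted have root-mean-square norm at most $G(y)+7\theta$. By (2), (7) and Markov's inequality, the averaged transmission error exceeds $s$ with conditional probability at most $e^{-\Lambda_j}/(80N)$. Over all estimates, this excludes a further event of probability at most $e^{-\Lambda_j}/20$.

Outside these two events, the error of each estimate is a vector of norm at most $5s$ plus a sum of $nB$ terms $(\tilde g-\mathbb E\tilde g)/(nB)$.

**Step 4: Accumulated estimation error.** Define these terms to be zero when the reference is not good or the estimate is never made. Ordered by time and then by worker, they are martingale differences. Each has norm at most $14\theta/(nB)=14sN/\Lambda_j$. Their conditional second moments sum to at most

$$4NnB\cdot\frac{49s\theta}{(nB)^2}=\frac{196s^2N^2}{\Lambda_j}.$$

We apply (T3) twice.

- Place the terms of each estimate in a separate block of $(\mathbb R^d)^{4N}$, and use the threshold $100sN$.
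- Map the terms of the $t$-th *Advance* estimate by $a_t\langle\cdot,\nu_t\rangle$, map all other terms to zero, and use the threshold $100As$. This map is predictable because that estimate is fresh, and its norm is at most $A/N$.

Each threshold is reached with probability at most $2e^{-7\Lambda_j}\le e^{-\Lambda_j}/20$. Otherwise, adding back the vectors of norm at most $5s$ gives

$$\sum_{\text{all estimates}}\|\text{error}\|^2\le(110sN)^2=110^2N\tau^2,\qquad Z\le105As.\tag{19}$$

Here $\xi_t$ is the error of the $t$-th *Advance* estimate, and is zero if that estimate is never made.

**Step 5: Conclusion.** The five excluded events have total probability at most $e^{-\Lambda_j}/4$. Suppose none of them occurs.

Fewer than $N$ attempts are bad. By (19), fewer than $N$ checks have error above $110\tau$. Every other attempt is accepted, by (17) and $\kappa_j\ge220$. So all $N$ steps are completed within $3N$ attempts.

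The accepted steps satisfy (13), with $w_t$ the accepted vector $w$. Let $\xi'_t$ be the error of the check that accepted step $t$. Whether or not that attempt was good,

$$\|r_t\|\le\tfrac12\|w_t\|+\kappa_j\tau+\|\xi'_t\|.$$

Hence $(\|r_t\|^2-\|w_t\|^2)_+\le4\kappa_j^2\tau^2+4\|\xi'_t\|^2$. Using (19) and $a_t\le A/N$,

$$P\le4(\kappa_j^2+110^2)A^2s^2,\qquad Q\le110As.$$

Lemma 1 and $A_N\ge A/2$ prove the claim, with $C_j$ depending only on $C_{j-1}$. ∎

### B.4 Proof of Theorem 1

The stated inputs give $C_j(D^2/A+As^2)=\varepsilon$, and $\Lambda_k\ge\log(1/\alpha)$. The accuracy claims thus follow from Lemma 2 and Proposition 3.

Algorithm 1 takes at most $N(B+R)+R_1$ rounds, which is at most

$$C\Big[R\sqrt{(\tilde L+\mu)A}+\Big(\frac1n+\rho\Big)\Big(\frac\sigma s\Big)^q+R\log\Big(e+\frac{G(x)}s\Big)\Big].\tag{20}$$

This proves (b). It remains to count the rounds in (a). All bounds below are deterministic.

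**Step 1: Sizes of nested calls.** In a level-$j$ call, the quadratic coefficient of $F_m$ is at most $\mu+\frac43\mu_m$, and $\lambda(\tilde L+\mu)\le2M_j^2$. So for a call made at stage $m$, the quantity $\sqrt{(\tilde L+\mu)A}$, evaluated at that call's own inputs, is at most

$$C(M_j2^{-m}+1).\tag{21}$$

Its tolerance is $s'=s\sqrt N/J$. Since $N\ge U\ge J^4$ and $q\ge2$,

$$s'\ge s,\qquad(\sigma/s')^q\le(\sigma/s)^qJ^2/N.\tag{22}$$

**Step 2: All logarithms are $\mathcal O(H_0)$.** By Step 1, every call has $s\ge\varepsilon/(2C_kD)$ and

$$N\le N_{\max}:=C\big(\sqrt{\ell D^2/\varepsilon}+H_k\big).$$

Since $\log H_k\le J\le U$, we have $\log N_{\max}\le CH_0$.

Every starting point, every center $c$ and every argument of $\mathrm{Est}$ is a convex combination of $x_0$ and outputs of earlier projections. Each projection raises the largest distance of these points from $x_0$ by at most $2D$. The whole run makes at most $(CN_{\max}J^2)^k$ projections. Thus $\log(e+G(y)/s)\le CH_0$ at all these points.

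Also, (6) gives $\theta/s\le(\sigma/s)^q+nN(17+2\log(80nN))$. Every logarithm in (6), (7) and (20) is therefore at most $CH_0$.

**Step 3: Induction on the level.** We claim that each level-$j$ call in the run takes at most

$$C\Big[R\Big(\sqrt{(\tilde L+\mu)A}+H_j\Big)+\Big(\frac\sigma s\Big)^q\Big(\frac{\Lambda_j}n+\rho J^{4j}\Big)\Big]\tag{23}$$

rounds. For $j=0$ this follows from (20) and Step 2.

Let $j\ge1$. By (5), $M_j\ge\max\{\Lambda_j,H_0\}$. The estimates therefore cost at most

$$C\big[RNM_j+(\sigma/s)^q\Lambda_j/n\big].$$

Each attempt makes $\mathcal O(J^2)$ nested calls, and $\sum_m(2m+10)2^{-m}$ is bounded. By (21), (22) and the induction hypothesis, all proposals together cost at most

$$C\Big[RN(M_j+J^2H_{j-1})+J^4\Big(\frac\sigma s\Big)^q\Big(\frac{\Lambda_{j-1}}n+\rho J^{4(j-1)}\Big)\Big].$$

Now $J^2H_{j-1}=M_j$, $J^4\Lambda_{j-1}\le\Lambda_j$ and $NM_j\le\sqrt{(\tilde L+\mu)A}+2H_j$. This proves (23).

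**Step 4: The top level.** Minimality of $J$ gives $\Lambda_k\le C_\omega\Lambda$. Moreover,

$$J^{4k}=\Lambda_k^{4/k}\le\Lambda_k^\omega,\qquad H_k=\Lambda_kJ^{2k}(J^k+\mathcal L)\le2\mathcal L\Lambda_k^{1+\omega}.$$

Substituting these and the top-level inputs into (23) gives (8). ∎

## C Proof of Theorem 2

It suffices to prove each of the three terms separately. In every instance below, $x_0=0$ and the $f_i$ are convex and $L$-smooth with a common minimizer of norm $D$. Thus (A1) and (A2) hold with $\ell=L$ and $G=LD$.

The compressor uses one coin per round, shared by all workers. With probability $\delta$ it is the identity, and otherwise it returns zero. This satisfies (A4). We will use the inequality $1-z\ge4^{-z}$ for $z\in[0,1/2]$.

**Step 1: The accelerated term.** Let $d$ be the largest integer with $LD^2/(12d^2)>\varepsilon$, so $d\ge cK$. Put $x^*=(D/\sqrt d)(1,\dots,1)$, $z=x-x^*$ and $z_0=0$. Consider the links $(z_m-z_{m-1})^2$ for $m=1,\dots,d$.

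Give $\lfloor n/2\rfloor$ workers $L/4$ times the sum of the odd links. Give another $\lfloor n/2\rfloor$ workers $L/4$ times the sum of the even links. Any remaining worker has $f_i=0$. Gradients are exact.

If the last coordinate of $x$ is zero, Cauchy–Schwarz gives $f(x)-f^*\ge LD^2/(12d^2)>\varepsilon$. No worker owns two adjacent links. So each delivered round extends the server's support by at most one coordinate, and success requires at least $d$ delivered rounds. By Markov's inequality this has probability at most $\delta T/d$. Hence $T\ge3d/(4\delta)$.

**Step 2: Confidence and compression.** In dimension one, let every $f_i$ equal $\frac\mu2(x\mp D)^2$, with $\mu=4\varepsilon/D^2\le L$ and an unknown common sign. No point is $\varepsilon$-optimal for both signs.

With probability at least $4^{-\delta T}$, nothing is delivered. On that event the output has the same law for both signs. For one sign, the failure probability is therefore at least $4^{-\delta T}/2$. Since $\alpha\le1/4$, this gives $T\ge c\log(1/\alpha)/\delta$.

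**Step 3: Confidence and noise.** If $\sigma D<16\varepsilon$, then $S\le16^q$ and Step 2 suffices. Otherwise put $\pi=(2\mu D/\sigma)^q\le1/2$. Keep the functions of Step 2 and use the oracle

$$g(x)=\mu x\mp(\mu D/\pi)\chi,\qquad\chi\sim\mathrm{Bernoulli}(\pi).$$

It is unbiased, and its $p$-th central moment is at most $2\pi^{1-p}(\mu D)^p\le\sigma^p$.

With probability at least $4^{-\pi nT}$, all $nT$ coins $\chi$ vanish, and the oracle answers do not depend on the sign. As in Step 2, $\alpha\ge4^{-\pi nT}/2$. Hence $T\ge c_pS\log(1/\alpha)$. ∎
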